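\documentclass[final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\IC}{\mathbb C}
\newcommand{\IR}{\mathbb R}
\newcommand{\Cnn}{\IC^{n\times n}}
\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\DD}{\mathcal D}
\newcommand{\MM}{\mathcal M}
\newcommand{\UU}{\mathcal U}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fa}{\mathfrak a}
\newcommand{\ba}{\mathbf a}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Ad}{\operatorname{Ad}}

\begin{document}

\begin{frontmatter}
\title{Characterization of Matrix Semigroups with the Weighted Finiteness Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite matrix family has the finiteness property if its joint spectral radius is attained by a finite product. Rank-one families and triangularizable families have this property, and they keep it when their members are multiplied together and rescaled. In this paper we determine all semigroups $S$ of complex $n\times n$ matrices that behave in this way. Every finite family of positive multiples of elements of $S$ has the finiteness property if and only if $\rho(A^{n!}B^{n!})\le\rho(A^{n!})\rho(B^{n!})$ for all $A,B\in S$ such that $A^{n!}$ and $B^{n!}$ have the same range. In the first part we derive the finiteness property from a reduction to rank-one families. In the second part we show that a semigroup without such a reduction contains a counterexample to the finiteness conjecture, after suitable real weights are attached. No closedness, irreducibility, positivity or invertibility is assumed. Several examples illustrate the criterion.
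\end{abstract}
\end{frontmatter}

\section{Introduction}

The joint spectral radius measures the fastest growth that can be obtained by multiplying matrices from a given set. It governs the stability of switched linear systems, the regularity of wavelets and several counting problems for words \cite{Jungers}. Exact computation usually depends on finding one finite product that realizes this growth, so it is important to know when such a product exists.

Let $\F=\{A_a:a\in\Sigma\}\subset\Cnn$ be a finite family. For a word $w=w_1\cdots w_k$ over $\Sigma$ we write $|w|=k$ and $A_w=A_{w_1}\cdots A_{w_k}$. The joint spectral radius (JSR) of Rota and Strang \cite{RS} is
\begin{equation}\label{BW}
\rho(\F)=\lim_{k\to\infty}\max_{|w|=k}\|A_w\|^{1/k}=\sup_{|w|\ge1}\rho(A_w)^{1/|w|},
\end{equation}
where $\rho(A)$ is the spectral radius and the second equality is the theorem of Berger and Wang \cite{BW}. The family has the \emph{finiteness property} if the supremum is attained. Lagarias and Wang \cite{LW} conjectured that this is always so. The conjecture is false, and Liu and Xiao \cite{LX} pointed to the problem of identifying the classes of matrices for which it holds. Earlier work on this problem follows two lines.

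The first line gives sufficient conditions. Simultaneously triangularizable families have the finiteness property \cite{Jungers}. So do rank-one families, whose JSR is a maximum cycle mean \cite{LX,AP}, and families with at most one member of rank greater than one \cite{Dai,LX}. Morris \cite{Morris} showed that a counterexample remains a counterexample when its rank-one members are deleted. The property also holds in semigroups on which the spectral radius is multiplicative; see \cite{DK}, and \cite{OR,PV} for the structure of such semigroups. In each of these classes the property survives when members are multiplied together and rescaled. We therefore say that a semigroup $S\subset\Cnn$ has the \emph{weighted finiteness property} if every finite family
\[
\{t_1A_1,\dots,t_kA_k\},\qquad A_i\in S,\quad t_i>0,
\]
has the finiteness property.

The second line constructs counterexamples. The classical ones \cite{BM,BTV,Koz,HMST} are weighted pairs $\{A_0,tA_1\}$ of real $2\times2$ matrices with Sturmian optimal sequences. This mechanism was extended to larger classes of such pairs in \cite{MS,JP}. It relies on the order of the real projective line, which has no analogue for complex matrices or in higher dimension. A specially constructed counterexample with binary entries, due to Li, is used in \cite{Surv}. These results do not say which prescribed semigroups contain counterexamples.

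We join the two lines by an exact criterion. The main contributions of this paper are the following.

(i) A semigroup $S\subset\Cnn$ has the weighted finiteness property if and only if
\begin{equation}\label{test}
\rho(A^{n!}B^{n!})\le\rho(A^{n!})\,\rho(B^{n!})\quad\text{whenever }A,B\in S\text{ and }\ran A^{n!}=\ran B^{n!}
\end{equation}
(Theorem \ref{main}). Thus one inequality for pairs decides a question about all finite families and all weights.

(ii) When (\ref{test}) holds, the spectral radius on each common range is that of a representation by monomial matrices, and the JSR there is the JSR of a rank-one family. In this sense the rank-one mechanism is the only cause of the weighted finiteness property.

(iii) When (\ref{test}) fails, $S$ contains a weighted counterexample whose cardinality is bounded in terms of $n$. For an irreducible semigroup of invertible matrices this happens unless its elements permute the summands of a decomposition of $\IC^n$ by similarities (Corollary \ref{irred}).

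The main difficulty is in (iii). A long product of proximal matrices is close to a rank-one matrix, and the leading error term couples the letters at its two ends. For positive $2\times2$ matrices with positive determinants this coupling has a fixed sign. In general it is rotated by an element of a compact group, which depends on the whole product. We construct an aperiodic sequence along which this rotation stays near the identity at every place where the sign matters. We then find weights that make this sequence optimal.

Section 2 proves the sufficient condition. Section 3 constructs the counterexamples and proves the characterization. Section 4 gives examples, and Section 5 contains concluding remarks.

\section{Semigroups that reduce to rank-one families}

For a semigroup $S\subset\Cnn$ and a nonzero subspace $V\subset\IC^n$ put
\[
S_V=\{A\in S:\ \ran A=V,\ AV=V\}.
\]
If $S_V$ is nonempty it is a semigroup. Restriction to $V$ maps it into $GL(V)$ and preserves spectral radii.

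\subsection{Reduction to a common range}

We use the following standard fact.

\begin{Lemma}[\cite{BW,Wirth}]\label{block}
If $\rho(\F)=1$, then $\F$ has a simultaneous block triangular form in which some family $\{A'_a\}$ of diagonal blocks has JSR $1$ and satisfies $\|A'_a\|\le1$ in some operator norm.
\end{Lemma}

The next lemma extends the repetition argument of \cite{LX,Morris} from rank one to arbitrary rank.

\begin{Lemma}\label{range}
Let $\rho(\F)=1$ and let $S$ be the semigroup generated by $\F$. There are a subspace $V\ne0$ and a finite family $\F'\subset S_V$ with $\rho(\F')=1$.
\end{Lemma}
\begin{proof}
Take the blocks and the norm of Lemma \ref{block}. There are words $w$ of every length with $\|A'_w\|=1$, and every factor of such a word has the same property. Passing to a minimal subshift gives an infinite word $x$ all of whose factors have this property and recur with bounded gaps.

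Choose a nonempty factor $u$ of $x$ for which $A_u$ has minimal rank, and put $V=\ran A_u\neq0$. Write a tail of $x$ as $r_1r_2\cdots$, where the words $r_i$ have bounded length and each begins with $u$. The ranges of $A_{r_i}$ and $A_{r_i}A_u$ lie in $V$, so both equal $V$ by minimality. Hence the finite family $\F'=\{A_{r_i}\}$ lies in $S_V$. We have $\rho(\F')\le1$ by (\ref{BW}), and $\rho(\F')\ge1$ because $\|A'_{r_1\cdots r_k}\|=1$ for all $k$.
\end{proof}

\subsection{Monomial models}

A nonnegative square matrix is \emph{monomial} if it has exactly one nonzero entry in each row and each column. A \emph{monomial model} of $S_V$ is a homomorphism $\Phi$ from $S_V$ to the group of nonnegative monomial matrices of some size $q\le\dim V$ such that $\rho(\Phi(A))=\rho(A)$ for all $A\in S_V$.

\begin{Theorem}\label{suff}
If every nonempty $S_V$ has a monomial model, then $S$ has the weighted finiteness property and satisfies (\ref{test}).
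\end{Theorem}
\begin{proof}
Let $\F$ be a finite family of positive multiples of elements of $S$. The case $\rho(\F)=0$ is trivial, so assume $\rho(\F)=1$. Lemma \ref{range} gives a family $\F'=\{t_iB_i\}$ of products from $\F$ with $B_i\in S_V$ and $\rho(\F')=1$. By (\ref{BW}) the family $\{t_i\Phi(B_i)\}$ also has JSR $1$.

Form a directed multigraph on $\{1,\dots,q\}$ with one weighted edge for each nonzero entry of each $t_i\Phi(B_i)$. The nonzero entries of products of these matrices are exactly the weights of paths. Their JSR is therefore the largest geometric mean of the weights on a simple cycle. This is also the JSR of the rank-one family of weighted matrix units given by the edges. The product read along an optimal cycle has a diagonal entry $1$, so it has spectral radius $1$. The corresponding product from $\F$ attains $\rho(\F)$.

Now let $\ran A^{n!}=\ran B^{n!}=V$, where we may assume $V\ne0$. Then $A^k,B^k\in S_V$ for $k\ge n$. A homomorphism from the additive semigroup $\{k\ge n\}$ to a group extends to $\mathbb Z$. Hence $\Phi(A^k)=X^k$ and $\Phi(B^k)=Y^k$ with $X,Y$ monomial. Since $q\le n$, the matrices $X^{n!}$ and $Y^{n!}$ are diagonal, and (\ref{test}) follows.
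\end{proof}

\section{Construction of counterexamples}

In this section $\Sigma=\{0,1,\dots,m\}$ with $m\geq1$, and $\Sigma^*$ is the set of finite words, including the empty word $\emptyset$. We use two orders on $\Sigma$:
\[
0<1<\dots<m,\qquad 1\prec2\prec\dots\prec m\prec0 .
\]
In a word $aub$ the first letter $a$ is always compared by $<$, and the last letter $b$ by $\prec$.

\subsection{Choice of the weights}

A \emph{staircase language} is a set $\LL\subset\Sigma^*$ that contains $\Sigma$, is closed under taking factors, and has the following two properties.
\begin{enumerate}
\item[(S1)] No nonempty word has all its powers in $\LL$.
\item[(S2)] For each $u\in\LL$, the pairs $(a,b)$ with $aub\in\LL$ form a nonempty list in which each pair arises from the preceding one by replacing exactly one of $a,b$ by its successor. Every $a$ with $au\in\LL$ and every $b$ with $ub\in\LL$ occurs in this list.
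\end{enumerate}
We call the list the \emph{staircase} of $u$. The word $u$ is \emph{bispecial} if its staircase involves at least two letters $a$ and at least two letters $b$. The next lemma applies the north-west corner rule for transportation problems \cite{Hoffman} at all word lengths at once.

\begin{Lemma}\label{lock}
For every $c>0$ there is $\vartheta=\vartheta(m,c)>0$ with the following property. Let $\LL$ be a staircase language, let $L:\Sigma^*\to\IR$ satisfy $L(\emptyset)=0$, and put
\[
J(aub)=L(aub)-L(au)-L(ub)+L(u).
\]
Suppose that a positive function $\theta$ on $\Sigma^*$ satisfies
\[
\theta(au)\le\vartheta\theta(u),\qquad\theta(ub)\le\vartheta\theta(u),\qquad|J(aub)|\le\theta(u)
\]
for all $a,u,b$. Suppose also that for all bispecial $u\in\LL$, all $a<a'$ and all $b\prec b'$,
\begin{equation}\label{twist}
J(aub)+J(a'ub')-J(aub')-J(a'ub)\ge c\,\theta(u).
\end{equation}
Then there are real numbers $t_a$ such that, with $t(w)=\sum_it_{w_i}$, the function $L-t$ is bounded on $\LL$, while $\limsup_kL(w^k)/k<t(w)$ for every nonempty word $w$.
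\end{Lemma}
\begin{proof}
Put $q=m+1$, and let $F$ be a real function on words of length at least two. For $u\in\LL$, walk along the staircase of $u$ to solve
\[
\pi_u(a)+\pi'_u(b)=F(aub)\qquad(aub\in\LL),
\]
starting with $\pi_u=0$ at the first pair. Put $\pi_u$ and $\pi'_u$ equal to zero at all other letters and for all $u\notin\LL$. These numbers depend linearly on $F$ and are bounded by $2q\max_{a,b}|F(aub)|$. Consider the equation
\[
F(aub)=J(aub)+\pi_{ub}(a)+\pi'_{au}(b).
\]
Its right side has Lipschitz constant at most $4q\vartheta$ in the norm $\sup|F(aub)|/\theta(u)$. For small $\vartheta$ it has a solution with $|F(aub)|\le2\theta(u)$ and $|F(aub)-J(aub)|\le8q\vartheta\theta(u)$. Define
\[
E(aub)=F(aub)-\pi_u(a)-\pi'_u(b).
\]
Then $E=0$ on $\LL$ and $|E(aub)|\le10q\,\theta(u)$. For small $\vartheta$, the function $E$ satisfies (\ref{twist}) with $c/2$ in place of $c$. Moreover,
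\[
J(aub)=E(aub)+[\pi_u(a)-\pi_{ub}(a)]+[\pi'_u(b)-\pi'_{au}(b)].
\]
The difference $L(w)-\sum_iL(w_i)$ is the sum of $J$ over all occurrences in $w$ of factors of length at least two. The brackets telescope in this sum, and the boundary terms are bounded by a geometric series. With $t_a=L(a)+\pi_\emptyset(a)+\pi'_\emptyset(a)$ we obtain
\begin{equation}\label{energy}
L(w)-t(w)=\sum_{i<j}E(w_i\cdots w_j)+O(1)
\end{equation}
uniformly in $w$. This proves the first assertion.

Call $aub$ \emph{minimal forbidden} if $au,ub\in\LL$ and $aub\notin\LL$. Then $u$ is bispecial. Suppose that $b$ precedes all letters paired with $a$ on the staircase of $u$, and let $b^+$ be its successor. The staircase contains both $(a',b)$ and $(a',b^+)$ for some $a'<a$. Hence $E(aub)\le E(aub^+)-c\theta(u)/2$. Repeating this until the staircase is reached gives
\[
E(aub)\le-c\,\theta(u)/2 .
\]
The case in which $b$ follows those letters is symmetric.

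Every word outside $\LL$ contains a minimal forbidden factor. A given occurrence of a minimal forbidden word $aub$ lies in at most $j+1$ factors that are $j$ letters longer, and $|E|\le10q\vartheta^j\theta(u)$ on each of them. Choose $\vartheta$ so small that $10q\sum_{j\ge1}(j+1)\vartheta^j\le c/4$. Then the sum in (\ref{energy}) is at most $-\frac c4\sum\theta(u)$, taken over all occurrences of minimal forbidden words $aub$ in $w$. By (S1), some fixed minimal forbidden word occurs at least $k-O(1)$ times in $w^k$. The second assertion follows.
\end{proof}

\subsection{Codings of rotations}

We obtain staircase languages from interval exchanges; the connection is well known \cite{Berthe}. Given integers $k_1,\dots,k_m\ge2$, called \emph{digits}, and a sign $\iota=\pm1$, define a substitution by
\[
\sigma(0)=1^{k_1}\cdots m^{k_m}\,0,\qquad
\sigma(j)=1^{k_1}\cdots j^{\,k_j+\iota}\cdots m^{k_m}\,0\quad(1\le j\le m).
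\]
Let $\Pi_j=1^{k_1}\cdots j^{k_j}$ if $\iota=1$, and let $\Pi_j$ be this word without its last letter if $\iota=-1$.

Consider a sequence $\sigma_0,\sigma_1,\dots$ of such substitutions, with signs $\iota_l$ and words $\Pi^l_j$. At \emph{level} $l$ we have the orientation $\varsigma_l=\iota_0\cdots\iota_{l-1}$, the words $u^l_a=\sigma_0\cdots\sigma_{l-1}(a)$, and the words $P^l_j$ given by
\[
P^0_j=\emptyset,\qquad P^{l+1}_j=\sigma_0\cdots\sigma_{l-1}(\Pi^l_j)\,P^l_j\qquad(1\le j\le m).
\]
We omit the level when it is clear. By induction on the level there are words $S_j$ such that, if $\varsigma=1$,
\begin{equation}\label{swap}
\begin{aligned}
u_j&=P_j\,j\,S_j,&u_{j+1}&=P_j\,(j+1)\,S_j\qquad(1\le j<m),\\
u_mu_0&=P_m\,m0\,S_m,&u_0u_1&=P_m\,01\,S_m .
\end{aligned}
\end{equation}
If $\varsigma=-1$, the two right sides in each row are interchanged. Indeed, for a single substitution these identities hold with $P_j=\Pi_j$, and they are preserved under composition.

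\begin{Lemma}\label{rot}
Suppose that all digits are at most $\bar k$. There are a staircase language $\LL$ and a constant $C=C(m,\bar k)$ such that every bispecial $w\in\LL$ either has length at most $C$ or satisfies
\begin{equation}\label{bisp}
P^l_i\,v\,w=W\,P^l_j
\end{equation}
for some level $l$ and some $1\le i,j\le m$. Here $|v|\le2$, and $W$ is a concatenation of at most $C$ words $u^l_a$.
\end{Lemma}
\begin{proof}
For positive lengths $\ell_0,\dots,\ell_m$ put $\beta_0=0$ and $\beta_j=\ell_1+\dots+\ell_j$. Label $(\beta_{j-1},\beta_j)$ by $j$, and $(\beta_m,\beta_m+\ell_0)$ by $0$. Let $T$ be addition of $\ell_0$ modulo the total length. Suppose that
\begin{equation}\label{lengths}
\ell_0=\ell'_0+\dots+\ell'_m,\qquad\ell_j=k_j\ell_0+\iota\ell'_j\quad(1\le j\le m)
\end{equation}
with positive $\ell'_a$. On $(0,\ell_0)$ use the coordinate $x'=x$ if $\iota=1$, and $x'=\ell_0-x$ if $\iota=-1$. If $x'\ne\beta'_j$, the number of points $x,x+\ell_0,x+2\ell_0,\dots$ below $\beta_j$ is
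\[
k_1+\dots+k_j+\iota\,\mathbf 1_{\{x'<\beta'_j\}} .
\]
It follows that the first return map to $(0,\ell_0)$ is $x'\mapsto x'-\beta'_m$ modulo $\ell_0$. This is the map of the same kind with lengths $\ell'_a$, and its interval labelled $a$ has return itinerary $\sigma(a)$. The point $x'=\beta'_j$, for $j\ge1$, reaches $\beta_j$ with itinerary $\Pi_j$ and meets no endpoint before that.

The relations (\ref{lengths}) are given by positive matrices. By compactness there are positive length vectors at all levels that satisfy them, with total length $1$ at level $0$. We obtain a rotation $T$ by some $\omega$ on $\IR/\mathbb Z$ and nested intervals $I_l$ with return itineraries $u^l_a$. The $j$th division point $z^l_j$ of $I_l$ reaches $\beta_j$ with itinerary $P^l_j$, meeting no endpoint before that. Since $|P^l_j|\to\infty$,
\begin{equation}\label{keane}
\beta_j-k\omega\ne\beta_i\pmod 1\qquad(k\ge1,\ 1\le j\le m,\ 0\le i\le m).
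\end{equation}
In particular $\omega$ is irrational.

Let $I(w)\subset(0,1)$ be the open interval of points whose itinerary begins with $w$, and let $\LL=\{w:I(w)\ne\emptyset\}$. For nonempty $w$ the map $T^{|w|}$ is a nonzero translation on $I(w)$, which gives (S1). As a point moves to the right through $I(w)$, the letter before $w$ increases in the order $<$ at the points $\beta_i+\omega$ with $0\le i<m$. The letter after $w$ increases in the order $\prec$ at the points $\beta_j-|w|\omega$ with $1\le j\le m$. By (\ref{keane}) these changes never coincide. This gives (S2).

All comparisons below have constants depending only on $m$ and $\bar k$. The lengths at level $l$ are comparable to $|I_l|$ and to $|I_{l+1}|$. The numbers $|u^l_a|$ are comparable to $1/|I_l|$, and $|P^l_j|=O(1/|I_l|)$. Almost every point enters $I_l$ within $O(1/|I_l|)$ steps. Hence any interval longer than $I_l$ covers $0$ within that many rotations, and so $|I(w)|=O(1/|w|)$.

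Let $w$ be a long bispecial word. Choose the largest $l$ with $|I_l|\ge C_1/|w|$, where $C_1$ is a large constant. Then $|w|=O(1/|I_l|)$, every $|P^l_j|$ is at most $|w|$, and $|I(w)|$ is less than the distance from any $z^l_j$ to the ends of $I_l$.

Since $w$ is bispecial, $I(w)$ contains some $\beta_j-|w|\omega$. Therefore $P^l_j$ is a suffix of $w$. Since $\beta_0=\beta_m+\omega$ modulo $1$, the interval $I(w)$ also contains some $\beta_i+e\omega$ with $1\le i\le m$ and $e\in\{1,2\}$. A generic point close to $z^l_i$ has an itinerary beginning with $P^l_ivw$, where $|v|=e$. After $|P^l_ivw|-|P^l_j|$ steps it is within $|I(w)|$ of $z^l_j$, so it is again in $I_l$. Its itinerary $W$ up to that time is a concatenation of boundedly many return words. This proves (\ref{bisp}).
\end{proof}

\subsection{Control of the compact part}

We now choose the digits. The deformations used below are analogues, in a compact Lie algebra, of the bending flows of polygons \cite{KM}.

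\begin{Lemma}\label{steer}
Let $K$ be a compact group of orthogonal matrices whose Lie algebra $\fk$ has center of dimension at most one, and let $\eta>0$. There are an integer $m$ depending only on $\dim\fk$, elements $R_0,\dots,R_m$ of the identity component $K^0$, and $\varepsilon>0$ with the following property. If $R:\Sigma^*\to K$ satisfies $R(\emptyset)=I$ and
\[
\|R(a)-R_a\|\le\varepsilon,\qquad\|R(ww')-R(w)R(w')\|\le\varepsilon
\]
for all letters $a$ and all words $w,w'$, then there is a staircase language all of whose bispecial words $w$ satisfy $\|R(w)-I\|\le\eta$.
\end{Lemma}
\begin{proof}
If $K$ is finite, take $m=1$ and $R_0=R_1=I$. Small $\varepsilon$ forces $R\equiv I$, and any language from Lemma \ref{rot} will do. Assume that $D=\dim\fk\ge1$, and fix an invariant inner product on $\fk$.

\smallskip
\emph{Step 1: a space of polygons.}
Let $\gamma>0$ be small in terms of $D$ alone. Choose points $\bar p_1,\dots,\bar p_m$ in the closed ball of radius $4$ in $\fk$, with repetitions allowed. Put $d_j=\bar p_{j+1}-\bar p_j$, with cyclic indices. We require the following:
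\begin{itemize}
\item the points are $\gamma$-dense in the ball;
\item $D+1$ of them, the \emph{anchors}, form a regular simplex inscribed in the unit sphere;
\item each vector of some orthonormal basis occurs at least three times among $d_1,\dots,d_{m-1}$.
\end{itemize}
For $g=(g_1,\dots,g_{m-1})\in K^{m-1}$ put $g_m=I$ and
\[
d_j(g)=g_jd_jg_j^{-1},\qquad p_j(g)=\bar p_1+\sum_{i<j}d_i(g).
\]
We work in a small open neighborhood $\UU$ of the identity on which $|p_j(g)-\bar p_j|\le\gamma$ and $\|g_i^{-1}g_j-I\|\le\eta/2$. The map $g\mapsto\sum_{j=1}^md_j(g)$ is a submersion from $\UU$ to $[\fk,\fk]$. Its zero set $\MM$ is therefore a manifold through the identity.

Write tangent vectors as $\dot g_j=X_jg_j$ with $X_j\in\fk$, and define
\[
\Theta(X)=\sum_{j<m}X_j\wedge d_j(g)\in\textstyle\bigwedge^2\fk,\qquad\DD=\ker\Theta .
\]
The map $\Theta$ is onto at each point, so $\DD$ is a smooth distribution. The tangent space of $\MM$ is the preimage under $\Theta$ of the kernel of the bracket $\bigwedge^2\fk\to\fk$. In particular $\DD$ is tangent to $\MM$.

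We claim that $\DD$ is bracket generating on $\MM$ at the identity. Differentiation there gives
\[
d\Theta(X,Y)=\sum_{j<m}\bigl([X_j,Y_j]\wedge d_j+[Y_j,d_j]\wedge X_j+[d_j,X_j]\wedge Y_j\bigr).
\]
Take three indices at which $d_j$ is the same basis vector $e$. At these indices put $X=(x,-x,0)$ and $Y=(y,0,-y)$, with zeros elsewhere. Then $X,Y\in\DD$ and
\[
d\Theta(X,Y)=[x,y]\wedge e+[y,e]\wedge x+[e,x]\wedge y .
\]
These elements span the $2$-boundaries of the Lie algebra $\fk$. By Whitehead's lemmas and the K\"unneth formula, $H_2(\fk)$ is the exterior square of the center of $\fk$, which is zero. So they span the kernel of the bracket. Since $\Theta([X,Y])=-d\Theta(X,Y)$ for vector fields in $\DD$, the claim follows.

By the Chow--Rashevskii theorem \cite{Mont}, the identity has a compact neighborhood $\mathcal N$ in $\MM$ each point of which can be joined to the identity, inside $\UU$, by a piecewise smooth path tangent to $\DD$.

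\smallskip
\emph{Step 2: passage from one level to the next.}
We shall choose a large integer $Q$, and then $\delta>0$ small in terms of $Q$. Put
\[
R_0=I,\qquad R_j=\exp(\delta\bar p_j),\qquad\varepsilon=\delta^2,\qquad h=Q\delta,
\]
and assume $h\le1/Q$. All digits will be at most $3Q$. Constants in $O(\cdot)$ may depend on $Q$. The positive constants $c_0$ and $C_0$ may change from line to line, but they do not depend on $Q$ or $\delta$.

At a given level put $f_j=R(P_j)$ and $g_j=f_m^{-1}f_j$. Call the level \emph{admissible} if $g\in\UU$, if
\[
f_m^{-1}R(u_a)f_m=\exp(\delta x_a)\quad\text{with }x_a\in\fk,\ |x_a|\le8\qquad(a\in\Sigma),
\]
and if the \emph{pole} $p=\bar p_1-\varsigma x_1$ satisfies $|p|\le3$. Level $0$ is admissible, and there $g$ is the identity.

Apply $R$ to the two words in each row of (\ref{swap}) and cancel $R(S_j)$. This gives $x_{j+1}-x_j=\varsigma d_j(g)+O(\delta)$, with cyclic indices in $\{1,\dots,m\}$. Consequently
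\begin{equation}\label{shape}
x_j=\varsigma\,(p_j(g)-p)+O(\delta)\quad(1\le j\le m),\qquad\operatorname{dist}(g,\MM)=O(\delta).
\end{equation}
Mark the next level by primes. The definition of $\sigma$ gives
\begin{equation}\label{fast}
x'_0=x_0+\sum_ik_ix_i+O(\delta),\quad x'_j=x'_0+\iota x_j+O(\delta),\quad p'=p-\varsigma'x'_0+O(\delta).
\end{equation}
If $|x'_0|\le8$, then $|\sum_ik_ix_i|\le17$. In that case the recursion for $P_j$ gives
\begin{equation}\label{slow}
g'_j=\exp\Bigl(\delta\sum_{i\le j}k_ix_i+\delta E_j\Bigr)g_j,\qquad|E_j|\le C_0 .
\end{equation}

Write $p_i=p_i(g)$. Suppose we are given an orientation $\varsigma'$, a point $p^*$ with $|p^*|\le11/4$, and numbers
\begin{equation}\label{kappa}
\kappa_i\ge0,\qquad\sum_i\kappa_i\le2,\qquad\sum_i\kappa_i(p_i-p)=0 .
\end{equation}
Start with $k_i=2+\lfloor Q\kappa_i\rfloor$. The residual $\mathbf r=x_0+\sum_ik_ix_i-\varsigma'(p-p^*)$ has norm at most $C_0$. By (\ref{shape}), each point of the unit ball is within $3\gamma$ of some $x_i$ with $i\ge1$. While $|\mathbf r|>1$, raising a suitable digit by one reduces $|\mathbf r|$ by at least $1/2$. One further increment then gives $|\mathbf r|\le3\gamma$.

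The resulting digits satisfy $|k_i-Q\kappa_i|\le C_0$. By (\ref{fast}) and (\ref{slow}) we have $|p'-p^*|\le4\gamma$, $|x'_0|\le8$, and
\begin{equation}\label{round}
g'_j=\exp(hX_j+\delta E'_j)g_j,\qquad X_j=\varsigma\sum_{i\le j}\kappa_i(p_i-p),\qquad|E'_j|\le C_0 .
\end{equation}
The derivation of (\ref{shape}) applies at the new level as well. Hence that level is admissible whenever $g'\in\UU$. We call this passage a \emph{round}.

\smallskip
\emph{Step 3: the available velocities.}
For a tangent vector $X$ put $\mu_j=X_j-X_{j-1}$, where $X_0=X_m=0$. Then $\sum_j\mu_j=0$, and summation by parts shows that $X\in\DD$ if and only if $\sum_j\mu_j\wedge p_j=0$. In particular the vector $X$ in (\ref{round}) lies in $\DD$.

Any linear form on $\DD_g$ can be written as $\zeta(X)=\sum_j\langle\zeta_j,\mu_j\rangle$. Put
\[
s=\max|\langle\zeta_j-\zeta_a,p_j-p_a\rangle|,
\]
where $j$ is arbitrary and $a$ is the index of an anchor. Neither $\zeta$ nor $s$ changes if $\zeta_j$ is replaced by $\zeta_j+b+Bp_j$ with $b\in\fk$ and $B$ skew-symmetric. A simplex is infinitesimally rigid, so we can arrange that $|\zeta_a|\le C_Ds$ at all anchors. Here $C_D$ denotes constants depending only on $D$. Then $|\langle\zeta_j,p_a-p_{a'}\rangle|\le C_Ds$ for all $j$ and all anchors $a,a'$. Hence $|\zeta_j|\le C_Ds$ for all $j$.

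Let the maximum $s$ be attained at $(j,a)$. First make a round with $\kappa=0$ and $p^*=(p_j+p_a)/2$, taking as the new orientation the sign of $\langle\zeta_j-\zeta_a,p_j-p_a\rangle$. This changes $g$ by at most $C_0\delta$.

For the new pole $p$, the convex hull of the vectors $p_i-p$ contains the ball of radius $1/2$. We can therefore satisfy (\ref{kappa}) by taking $\kappa_j=\kappa_a=1/2$ and adding nonnegative corrections of total mass at most $10\gamma$. Make a second round with these $\kappa_i$ and with $p^*=0$. Up to an error $O(\delta)\|\zeta\|$, its velocity satisfies
\[
\zeta(X)\ge s/4-C_D\gamma s\ge s/8\ge c_0\|\zeta\|,
\]
provided that $\gamma$ was chosen small in terms of $D$. We call these two rounds a \emph{move}.

After shrinking $\UU$ at the outset, we have coordinates $(y,z)$ on $\UU$ in which $\DD$ is given by $dz=\Lambda(y,z)\,dy$ with $\Lambda$ smooth. Take $\zeta=\langle\mathbf v,dy\rangle$. We have shown that, for large $Q$ and small $\delta$, every unit vector $\mathbf v$ admits a move with
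\begin{equation}\label{move}
\langle\mathbf v,\Delta y\rangle\ge c_0h,\qquad|\Delta y|\le C_0h,\qquad|\Delta z-\Lambda\,\Delta y|\le C_0h/Q .
\end{equation}

\smallskip
\emph{Step 4: keeping all levels admissible.}
Take a path $(y(t),z(t))$ from a point of $\mathcal N$ to the identity, as in Step 1. Parametrize it with duration at least $1$ and $|\dot y|\le c_0/2$. Let $(y_k,z_k)$ be the position after $k$ moves, and put $e_k=y(kh)-y_k$. Choose the next move with $\mathbf v=e_k/|e_k|$, or arbitrarily if $e_k=0$. By (\ref{move}),
\[
|e_{k+1}|^2\le|e_k|^2-c_0h|e_k|+C_0h^2,
\]
so $|e_k|\le|e_0|+C_0h$.

Let $Q\to\infty$, and let the starting position tend to the start of the path. The polygonal curves through the positions are uniformly Lipschitz. Every limit curve has first component $y(t)$, and by (\ref{move}) it satisfies $\dot z=\Lambda(y,z)\dot y$. By uniqueness for this equation the curves converge uniformly to the given path. In particular they remain in $\UU$, as do the positions between the two rounds of each move.

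Let $\mathcal B$ be a small ball about the identity whose double meets $\MM$ only inside $\mathcal N$. By compactness there are $Q$ and a neighborhood $\mathcal N'$ of $\mathcal N$ in $\UU$ such that the following holds for all small $\delta$. From any admissible level with $g\in\mathcal N'$, a positive number of moves leads through admissible levels to one with $g\in\mathcal B$. By (\ref{shape}) this last $g$ is within $O(\delta)$ of $\MM$, so it lies in $\mathcal N'$ again. Starting at level $0$ and repeating, we obtain a sequence of substitutions for which every level is admissible.

Let $\LL$ be the language that Lemma \ref{rot} gives for this sequence. A bispecial word of bounded length has $R(w)=I+O(\delta)$. For the others, $R(v)$ and $R(W)$ in (\ref{bisp}) are $I+O(\delta)$. Hence
\[
R(w)=f_i^{-1}f_j+O(\delta)=g_i^{-1}g_j+O(\delta).
\]
For small $\delta$ this is within $\eta$ of $I$.
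\end{proof}

\subsection{General matrix semigroup}

Let $V$ be a finite-dimensional complex space and $\Gamma\subset GL(V)$ a completely reducible semigroup. Regard $V$ as a real space, and let $G$ be the real Zariski closure of $\Gamma$. This is a reductive group. Its Zariski identity component $G^0$ has finite index, and $\Gamma^0=\Gamma\cap G^0$ is Zariski dense in $G^0$.

The isotypic components of the real $G^0$-module $V$ are complex subspaces, and $G$ permutes them. Call a component $U$ \emph{conformal} if $G^0$ has relatively compact image in $PGL_{\IR}(U)$. For such a component, $\rho(x|_U)=|\det_{\IR}x|_U|^{1/\dim_{\IR}U}$ for all $x\in G^0$.

We recall some structure theory \cite{Knapp,BQ}. Let $\fa$ be the Lie algebra of a maximal split torus of $G^0$. Its centralizer is $Z=M\times\exp\fa$ with $M$ compact. Fix positive restricted roots, with root spaces $\fg_{\pm\alpha}$ and unipotent groups $N^\pm$. On the Zariski open set $\Omega=N^-ZN^+$, the factors in $x=n^-_xz_xn^+_x$ are rational functions of $x$. Let $\ba(x)\in\fa$ be the logarithm of the split part of $z_x$.

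The Jordan projection $\lambda(x)\in\fa$ satisfies $\log\rho(x)=\max_\chi\chi(\lambda(x))$, where $\chi$ runs over the restricted weights of $V$. The element $x$ is \emph{loxodromic} if every positive root is positive at $\lambda(x)$. It is then conjugate to some $z\in Z$ with $\ba(z)=\lambda(x)$. We use the following form of the theorem of Abels, Margulis and Soifer \cite{AMS} (see also \cite[Section 4]{Benoist}):
\begin{quote}
There are a finite set $F\subset\Gamma^0$ and $c>0$ such that for each $y\in G^0$, some $fy$ with $f\in F$ is loxodromic and satisfies $\rho(fy)\ge c\|y\|$.
\end{quote}
The product estimates in the next proof are of the kind used in \cite{Benoist}, and the density statement in Step 3 is related to \cite{GR}.

\begin{Lemma}\label{wild}
Suppose that some $x\in\Gamma^0$ satisfies
\begin{equation}\label{star}
\rho(x)>\rho(x|_U)\quad\text{for every conformal component }U,
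\end{equation}
and let $k\ge1$. Then there are $A_0,\dots,A_m\in\Gamma$, with $m$ bounded in terms of $\dim V$, such that $\rho(A_0^kA_1^k)>\rho(A_0^k)\rho(A_1^k)$ and some family of positive multiples of $A_0,\dots,A_m$ fails the finiteness property.
\end{Lemma}
\begin{proof}
\emph{Step 1: products.}
Let $x,y\in\Omega$ and suppose that $n^+_xn^-_y=n^-_*z_*n^+_*\in\Omega$. Then
\begin{equation}\label{prod}
n^-_{xy}=n^-_x\,(z_xn^-_*z_x^{-1}),\qquad z_{xy}=z_xz_*z_y,\qquad n^+_{xy}=(z_y^{-1}n^+_*z_y)\,n^+_y .
\end{equation}
Let $\mathcal P_\tau$ be the set of $x\in\Omega$ such that $n^\pm_x$ are within $\tau$ of $I$ and every positive root is at least $1/\tau$ at $\ba(x)$. For small $\tau$, every product of elements of $\mathcal P_\tau$ lies in $\Omega$ and has both unipotent factors within $2\tau$ of $I$. This follows from (\ref{prod}) by induction, splitting off the first factor for $n^-$ and the last factor for $n^+$. For any two such products we therefore have
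\begin{equation}\label{quasi}
z_{xy}=z_xz_*z_y,\qquad z_*=I+O(\tau).
\end{equation}
Applied to powers, this gives $\lambda(x)=\ba(x)+O(\tau)$ for $x\in\mathcal P_\tau$.

\smallskip
\emph{Step 2: a loxodromic element.}
The theorem quoted above, applied to high powers of an element satisfying (\ref{star}), gives a loxodromic element of $\Gamma^0$ satisfying (\ref{star}). Let $\Psi$ be the finite set of differences of two weights of $V$ and differences of two roots. Among the loxodromic $g\in\Gamma^0$ satisfying (\ref{star}), choose one for which as many $\psi\in\Psi$ as possible are nonzero at $\lambda(g)$. Conjugating the torus, we may assume that $g\in Z$ and $\ba(g)=\lambda(g)$.

For $h\in\Gamma^0\cap\Omega$ and $\nu\to\infty$, Step 1 gives
\[
\lambda(g^\nu hg^\nu)=2\nu\lambda(g)+\ba(h)+o(1).
\]
For large $\nu$ these elements are loxodromic and satisfy (\ref{star}). The choice of $g$ therefore implies
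\begin{equation}\label{ties}
\psi\in\Psi,\quad\psi(\lambda(g))=0\quad\Longrightarrow\quad\psi\circ\ba=0\text{ on }\Gamma^0\cap\Omega .
\end{equation}
For distinct roots $\alpha,\alpha'$, the equation $\alpha(\ba(h))=\alpha'(\ba(h))$ is a nontrivial algebraic relation between the determinants of $\Ad z_h$ on $\fg_\alpha$ and on $\fg_{\alpha'}$. It cannot hold on the Zariski dense set $\Gamma^0\cap\Omega$. Thus distinct roots take distinct values at $\lambda(g)$.

\smallskip
\emph{Step 3: the compact group.}
Choose an irreducible real $G^0$-submodule $V'\subset V$ whose highest weight $\chi$ satisfies $\chi(\lambda(g))=\log\rho(g)$. Let $\Delta$ be the set of simple roots not orthogonal to $\chi$. If $\Delta$ were empty, $\chi$ would be the only weight of $V'$ and the component of $V'$ would be conformal, contrary to (\ref{star}). Let $\alpha$ be the unique root in $\Delta$ with the smallest value at $\lambda(g)$.

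Let $r$ be the dimension of the highest weight space of $V'$. Its top exterior power is a line $W_1=\IR e$, which generates a submodule $W\subset\bigwedge^rV'$. By the representation theory of $\mathfrak{sl}_2$, for a simple root $\alpha'$ the map $X\mapsto Xe$ on $\fg_{-\alpha'}$ is injective if $\alpha'\in\Delta$, and zero otherwise. Hence
\[
W=W_1\oplus W_2\oplus W_3,\qquad W_2=\fg_{-\alpha}e\cong\fg_{-\alpha},
\]
where $W_2$ has weight $r\chi-\alpha$, and $W_3$ is a sum of weight spaces whose weights are strictly smaller at $\lambda(g)$. In this decomposition $N^-$ is block lower triangular and $N^+$ is block upper triangular. Both have identity diagonal blocks on $W_1$ and $W_2$.

Give $W$ an $M$-invariant inner product with orthogonal weight spaces, and let $e^*$ be the coordinate along $e$. If $z\in Z$ acts on $W_1$ by the scalar $z_1$, then it acts on $W_2$ by
\[
z_1\Ad z=z_1\,e^{-\alpha(\ba(z))}R(z),\qquad R(z)\in K:=\Ad(M)|_{\fg_{-\alpha}} .
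\]
Put $R(x)=R(z_x)$ for $x\in\Omega$.

For every nonzero $X\in\fg_{-\alpha}$, the theory of $\mathfrak{sl}_2$ also gives $[\operatorname{Lie}Z,X]=\fg_{-\alpha}$. Hence $K^0$ acts irreducibly. By Schur's lemma its center has dimension at most one, so Lemma \ref{steer} applies to $K$.

Let $K'$ be the closure of the set of finite products of the elements $R(h)$, $h\in\Gamma^0\cap\Omega$. It is a compact group. We claim that $K'\supset K^0$. Conjugation by $R(z)$ on $\operatorname{End}(W_2)$ is a rational representation of $Z$. The image of $K'$ under conjugation is compact, hence real algebraic. Its preimage in $Z$ is Zariski closed and contains all $z_h$, so it is all of $Z$. Thus $K\subset\pm K'$, which proves the claim.

\smallskip
\emph{Step 4: the letters.}
For $h\in\Omega$ let $\xi(h)$ be the $W_2$-component of $n^-_he$, and let $\phi(h)$ be the restriction of $e^*n^+_h$ to $W_2$. The rational function $\phi(h)\xi(h)$ is not identically zero, as an $\mathfrak{sl}_2$-triple for $\alpha$ shows. Fix $h\in\Gamma^0\cap\Omega$ at which it is nonzero, and write $\xi=\xi(h)$ and $\phi=\phi(h)$. Apply Lemma \ref{steer} with $\eta=|\phi\xi|/(2\|\phi\|\|\xi\|)$ to obtain $m$, the elements $R_a$, and $\varepsilon$.

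For positive integers $i_a,j_a$ put $\xi_a=(\Ad g)^{i_a}\xi$ and $\phi_a=\phi\,(\Ad g)^{j_a}$. Choose these integers among the exponents $i$ for which $R(g)^i$ is very close to $I$, and choose them far apart. Make $j_a$ increasing in the order $<$. Make $i_b$ increasing in the order $\prec$ if $\phi\xi>0$, and decreasing otherwise. Then there is $c_1>0$ such that
\begin{equation}\label{pos}
(\phi_a-\phi_{a'})\,R\,(\xi_b-\xi_{b'})\ge c_1\qquad(a<a',\ b\prec b',\ \|R-I\|\le\eta).
\end{equation}
By Step 3, for each $a$ we can choose $h_1,\dots,h_d\in\Gamma^0\cap\Omega$, depending on $a$, so that
\[
R(g)^{i_a}R(h)R(h_1)\cdots R(h_d)R(h)R(g)^{j_a}
\]
is within $\varepsilon/2$ of $R_a$. Put
\[
H_a=hg^\nu h_1g^\nu\cdots h_dg^\nu h,\qquad A_a=g^{\nu+i_a}H_a\,g^{\nu+j_a},\qquad s=e^{-\nu\alpha(\lambda(g))},
\]
and let $\nu\to\infty$ along a sequence for which $R(g)^\nu\to I$.

Split each inner power of $g$ into two nearly equal parts and apply (\ref{prod}). This shows that $n^\pm_{H_a}\to n^\pm_h$ and that $R(H_a)\to R(h)R(h_1)\cdots R(h_d)R(h)$. Hence $A_a\in\mathcal P_\tau$ with $\tau\to0$, and eventually $\|R(A_a)-R_a\|\le\varepsilon$. Also $\ba(A_a)=(d+3)\nu\lambda(g)+O(1)$. In the decomposition of $W$ we have
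\begin{equation}\label{ends}
n^-_{A_a}e=\bigl(1,\ s\xi_a+o(s),\ o(s)\bigr),\qquad e^*n^+_{A_a}=\bigl(1,\ s\phi_a+o(s),\ o(s)\bigr).
\end{equation}
By (\ref{quasi}), for large $\nu$ the map $w\mapsto R(A_w)$ satisfies the hypotheses of Lemma \ref{steer}. Let $\LL$ be the resulting staircase language.

\smallskip
\emph{Step 5: the weights.}
Put $L(w)=\log|e^*A_we|=r\chi(\ba(A_w))$ and $\theta_0(w)=e^{-\alpha(\ba(A_w))}$. By (\ref{quasi}), the direction of $\ba(A_w)$ tends to that of $\lambda(g)$, uniformly in nonempty $w$. Together with (\ref{ties}), this shows that for large $\nu$ no weight of $V$ exceeds $\chi$ at $\ba(A_w)$. The unipotent factors of $A_w$ are bounded. Hence, with the norm taken on $V$,
\begin{equation}\label{norm}
L(w)=r\log\|A_w\|+O(1)
\end{equation}
uniformly in $w$. The same convergence of directions shows that $z=z_{A_w}$ satisfies $\|z|_{W_3}\|\le|z_1|\theta_0(w)$. By (\ref{quasi}), the ratios $\theta_0(au)/\theta_0(u)$ and $\theta_0(ub)/\theta_0(u)$ tend to zero uniformly.

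Write $A_u=n^-zn^+$, and put $\varphi=e^*n^+_{A_a}n^-$ and $v=n^+n^-_{A_b}e$. By (\ref{ends}) and block triangularity,
\[
\varphi=\bigl(1+o(1),\ s\phi_a+o(s),\ o(s)\bigr),\qquad v=\bigl(1+o(1),\ s\xi_b+o(s),\ o(s)\bigr).
\]
Since $e^*n^-=e^*$ and $n^+e=e$, the function $J$ of Lemma \ref{lock} is
\begin{equation}\label{J}
J(aub)=\log\frac{\varphi\,z\,v}{z_1\varphi_1v_1}=s^2\theta_0(u)\bigl(\phi_aR(A_u)\xi_b+o(1)\bigr),
\end{equation}
uniformly in $u$, including $u=\emptyset$.

By (\ref{pos}), the hypotheses of Lemma \ref{lock} hold for large $\nu$ with $\theta=Cs^2\theta_0$, where $C$ and $c$ do not depend on $\nu$. Let $t_a$ be the resulting numbers, and put $B_a=e^{-t_a/r}A_a$. By (\ref{norm}), the norms $\|B_w\|$ are bounded below on $\LL$, so the JSR of $\{B_a\}$ is at least $1$. On the other hand $\rho(B_w)<1$ for every nonempty word $w$. This family fails the finiteness property.

Finally, expand $L$ in terms of $J$ along the periodic words with periods $0^k1^k$, $0$ and $1$. By (\ref{J}), factors of length at least three contribute $o(s^2)$ per period. Therefore
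\[
r\log\frac{\rho(A_0^kA_1^k)}{\rho(A_0^k)\rho(A_1^k)}=J(01)+J(10)-J(00)-J(11)+o(s^2).
\]
Since $0<1$ and $1\prec0$, this is at least $c_1s^2+o(s^2)$ by (\ref{pos}). It is positive for large $\nu$.
\end{proof}

We can now prove the characterization.

\begin{Theorem}\label{main}
For any semigroup $S\subset\Cnn$ the following are equivalent.
\begin{enumerate}
\item[(1)] $S$ has the weighted finiteness property.
\item[(2)] $\rho(A^{n!}B^{n!})\le\rho(A^{n!})\rho(B^{n!})$ for all $A,B\in S$ with $\ran A^{n!}=\ran B^{n!}$.
\item[(3)] Every nonempty $S_V$ has a monomial model.
\end{enumerate}
If they fail, then $S$ contains a weighted counterexample whose cardinality is bounded in terms of $n$ alone.
\end{Theorem}
\begin{proof}
Theorem \ref{suff} shows that (3) implies (1) and (2). Suppose that some nonempty $S_V$ has no monomial model. Restrict $S_V$ to $V$ and pass to the direct sum of the composition factors. This gives a homomorphism onto a completely reducible semigroup $\Gamma$, and it preserves spectral radii.

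Fix Euclidean structures on the conformal components $U_1,\dots,U_q$. For $x\in G$ with $xU_j=U_i$, put
\[
\Phi(x)_{ij}=|\det\nolimits_{\IR}(x:U_j\to U_i)|^{1/\dim_{\IR}U_j},
\]
and let the other entries of column $j$ be zero. This is a homomorphism to monomial matrices of size $q\le\dim_{\IC}V$.

If no $x\in\Gamma^0$ satisfied (\ref{star}), then $q\ge1$ and $\rho(\Phi(x))=\rho(x)$ on $\Gamma^0$. By taking powers, the same would hold on $\Gamma$, and $S_V$ would have a monomial model. So Lemma \ref{wild} applies, and we use it with $k=n!$. Lift the resulting elements to $S_V$. The spectral radii of all products are unchanged, and by (\ref{BW}) so is the JSR of every weighted family. Hence both (1) and (2) fail.
\end{proof}

\begin{Corollary}\label{irred}
An irreducible semigroup $S\subset GL_n(\IC)$ has the weighted finiteness property if and only if there is a decomposition $\IC^n=U_1\oplus\dots\oplus U_q$, with a Hermitian inner product on each summand, such that every element of $S$ permutes the summands and maps each of them by a positive multiple of an isometry.
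\end{Corollary}
\begin{proof}
Given such a decomposition, the multipliers form a monomial model. Conversely, assume the weighted finiteness property and take $\Gamma=S$. The sum of the conformal components is invariant under $S$. It is nonzero by Lemma \ref{wild}, so it is all of $\IC^n$. Divide each block of $x\in G$ by the corresponding entry of $\Phi(x)$. This gives a representation of $G$ that is bounded on $G^0$, hence bounded. Averaging over its closure gives the inner products.
\end{proof}

\begin{Corollary}\label{free}
If a finite family $\F\subset\Cnn$ fails the finiteness property and generates the semigroup $S$, then for some $V$ the subgroup of $GL(V)$ generated by $S_V$ contains a nonabelian free group.
\end{Corollary}
\begin{proof}
Otherwise all these groups are virtually solvable, by the Tits alternative \cite{Tits}. Then $G^0$ in the proof of Theorem \ref{main} is a torus, so all isotypic components are conformal. Every nonempty $S_V$ then has a monomial model, which contradicts Theorem \ref{suff}.
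\end{proof}

\section{Examples}

\begin{example}[\cite{LX}]
Let $S$ be generated by one arbitrary matrix $A_1$ and any number of rank-one matrices.
\end{example}
If the common range in (\ref{test}) has dimension at most one, the inequality is an equality. Otherwise $A$ and $B$ are both powers of $A_1$, and it is again an equality. We recover the finiteness theorem of Liu and Xiao. Triangularizable semigroups, and semigroups with multiplicative spectral radius, satisfy (\ref{test}) for all pairs.

\begin{example}
Consider
\[
A_1=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad A_2=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad B_i=\begin{bmatrix}2&0\\0&A_i\end{bmatrix}.
\]
\end{example}
We have $\rho(A_1^2A_2^2)=3+2\sqrt2>1$. So the semigroup generated by $A_1,A_2$ contains a weighted counterexample, in agreement with \cite{BTV}. On the semigroup generated by $B_1,B_2$ the spectral radius is the top left entry, so the weighted finiteness property holds. Thus the presence of a free group, as in Corollary \ref{free}, does not by itself produce a counterexample.

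\begin{example}
Let $A,B\in GL_n(\IC)$. Suppose that $A^{n!}$ and $B^{n!}$ have no common nontrivial invariant subspace, and that some product of $A$ and $B$ has two eigenvalues of different moduli.
\end{example}
The first hypothesis forces $q=1$ in Corollary \ref{irred}, and the second excludes that case. Hence some finite family of positive multiples of products of $A$ and $B$ fails the finiteness property.

\begin{example}
Consider
\[
A=\begin{bmatrix}0&2\\1/2&0\end{bmatrix},\qquad P=\begin{bmatrix}1&1\\0&0\end{bmatrix}.
\]
\end{example}
The pair $A,A^T$ is monomial and the pair $P,P^T$ has rank one. Both therefore generate semigroups with the weighted finiteness property. Nevertheless $\rho(AA^T)=4>\rho(A)\rho(A^T)$, and $\rho(P^k(P^T)^k)=2>\rho(P^k)\rho((P^T)^k)$ for every $k\ge1$. So neither the powers nor the condition on the ranges can be dropped from (\ref{test}).

\section{Concluding Remarks}

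We have characterized the matrix semigroups in which every finite weighted family has the finiteness property. They are recognized by an inequality for pairs, and on each common range their JSR is a maximum cycle mean. Every other semigroup contains a weighted counterexample with an optimal sequence that codes an irrational rotation.

The theorem concerns semigroups, and it does not decide the finiteness property of an individual family whose semigroup violates (\ref{test}). The weights in Lemma \ref{lock} are real numbers defined by a limit, and we make no claim about their arithmetic nature. The construction uses only two matrices when the group $K$ is finite, as it is for Zariski dense subsemigroups of $SL_n(\IR)$ with $n\ge2$. We do not know whether two matrices suffice in general.

\end{document}
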